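\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{lmodern}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[semicolon]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{notation}{Notation}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sign}{sign}

\title{The extent of unavoidable rank reversal \\ in generalized tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

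\maketitle

\begin{abstract}
The players of a generalized tournament can be ranked in each half of a season and over the whole season. It is known that no scoring method is both self-consistent and order preserving: a tie between two of four players cannot always be kept. We determine how severe the conflict is. For every $n \geq 4$, there are two tournaments of $n$ players, with the same number of matches for everybody, such that all self-consistent methods rank $n-1$ players in the same strict order in both, and in the opposite order in their sum. Every self-consistent method also lets the sole winner of two such tournaments fall behind $n-3$ players. Neither number can be increased. Both results hold on any set of balanced schedules that is closed under addition and relabelling, unless it contains only round-robins. Finally, for symmetric and continuous methods, we characterize the additively closed sets of balanced, $3$-connected schedules on which the two axioms are compatible.

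\vspace{.5em}
\noindent \textbf{\emph{JEL} classification number}: C44, D71

\vspace{.5em}
\noindent \textbf{\emph{MSC} class}: 91A80, 91B14

\vspace{.5em}
\noindent \textit{Keywords}: tournament ranking; self-consistency; order preservation; Simpson's paradox
\end{abstract}

\section{Introduction} \label{Sec1}

This paper studies how the ranking of a season is related to the rankings of its two halves. In many leagues, all teams play the same number of matches but meet some rivals more often than others. A fair ranking should then reflect the strength of the opponents. One would also expect a team that is ahead of another in both halves to stay ahead overall.

Two axioms express these wishes. \emph{Self-consistency} \citep{ChebotarevShamis1997} rewards better results and stronger opponents, where strength is measured by the ranking itself. \emph{Order preservation} \citep{GonzalezDiaz2014} carries a pairwise ranking shared by two tournaments over to their sum. \citet{GonzalezDiaz2014} found that several standard methods violate the latter, and \citet[Theorem~4.1]{Csato2019b} proved that no scoring method satisfies both. His argument uses four players, two of whom are tied in each half and cannot remain tied in the sum. It does not show whether a strict ranking ever has to be reversed. He also proposed looking for possibility results under weaker axioms or on smaller domains.

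Some related results are available. Self-consistency conflicts with independence of irrelevant matches, although not in round-robin tournaments \citep{Csato2019a}. The least squares method preserves the order if the two halves have the same schedule \citep[Proposition~7]{Csato2015}. In group decision making, the Eigenvector Method may deprive a unanimous winner of the first place \citep{PerezMokotoff2016, Csato2017}. \citet{ChezeFieux2025} study complete reversals caused by a different operation, the deletion of a player. We know of no earlier result that forces a strict reversal under aggregation on all self-consistent methods.

Our main result (Theorem~\ref{Theo41}) does so for any number $n \geq 4$ of players, with no axiom besides self-consistency. First, $n-1$ players can be forced into the same strict order in both halves and into \emph{any} prescribed order over the season. Second, the sole winner of both halves may have to finish behind $n-3$ players. Both numbers are the best possible (Proposition~\ref{Prop41}). The theorem holds on every set of balanced schedules that is closed under addition and relabelling and does not consist of round-robins only. In particular, the impossibility persists if order preservation is weakened to a mere ban on strict reversals.

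We then turn to sets of balanced schedules that are closed under addition but not necessarily under relabelling. Among them, the round-robins form a maximal domain for the two axioms (Proposition~\ref{Prop52}). If the schedules are $3$-connected, a symmetric and continuous method satisfying both axioms exists exactly when the schedules agree on which of any two players meets any group of other players more often (Theorem~\ref{Theo51}).

Section~\ref{Sec2} describes the model and the axioms. Section~\ref{Sec3} finds rankings that are forced by self-consistency. Section~\ref{Sec4} contains the main theorem and proves its sharpness. Section~\ref{Sec5} deals with domain restrictions, and Section~\ref{Sec6} concludes.

\section{Ranking problems, formats and axioms} \label{Sec2}

We use the model of \citet{Csato2019b}. Let $N = \{ X_1, \dots, X_n \}$ be the set of players. A \emph{ranking problem} $(N,R,M)$ consists of a symmetric \emph{matches matrix} or \emph{schedule} $M = [m_{ij}]$, with nonnegative integer entries and zero diagonal, and a real skew-symmetric \emph{results matrix} $R = [r_{ij}]$ with $|r_{ij}| \leq m_{ij}$. Players $X_i$ and $X_j$ meet $m_{ij}$ times, and $r_{ij}$ is the net result of $X_i$ in these matches. The \emph{sum} of $(N,R,M)$ and $(N,R',M')$ is $(N,R+R',M+M')$. A \emph{round} is a ranking problem in which any two players meet at most once.

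Let $\one$ be the vector of ones, $\one_B$ the indicator vector of $B \subseteq N$, and $\one_k$ that of $\{ X_k \}$. The vector of \emph{row sums} is $\mathbf{s} = R \one$; its entries add up to zero. We write $O$ for the zero matrix, $I$ for the identity matrix, and $K = \one \one^\top - I$.

A schedule is \emph{balanced} with \emph{degree} $d$ if every player has $d > 0$ matches. It is a \emph{round-robin} if it is a positive multiple of $K$. For $n \leq 3$, all balanced schedules are round-robins, so $n \geq 4$ is assumed throughout.

\begin{definition} \label{Def21}
\emph{Format}: A \emph{format} is a nonempty set $\M$ of balanced schedules that is closed under addition. It is \emph{label-free} if it is also closed under permutations of the players. Its \emph{domain} $\mathcal{R}(\M)$ is the set of ranking problems whose schedule is in $\M$.
\end{definition}

A \emph{scoring method} on a domain is a function $f$ from the domain to $\mathbb{R}^n$. We write $f_i$ for the score of $X_i$ if the ranking problem is clear. Higher scores are ranked higher, and a ranking is \emph{flat} if all players are tied. A method defined on all ranking problems can be restricted to any format, so our negative results apply to it, too.

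\begin{axiom} \label{AxSC}
\emph{Self-consistency} ($SC$) \citep{ChebotarevShamis1997}:
Let a ranking problem in the domain of $f$ be written as a sum of rounds $(N,R^{(p)},M^{(p)})$, and let $X_i \neq X_j$. Suppose that in each round $p$ there is a bijection from the opponents of $X_i$ to the opponents of $X_j$ such that
\[
r_{ik}^{(p)} \geq r_{j \ell}^{(p)} \quad \text{and} \quad f_k \geq f_\ell \qquad \text{whenever $X_k$ is mapped to $X_\ell$,}
\]
where the scores belong to the whole ranking problem. The method $f$ is \emph{self-consistent} if this always implies $f_i \geq f_j$, with $f_i > f_j$ if at least one of these inequalities is strict.
\end{axiom}

This is Axiom~3.3 of \citet{Csato2019b} for scoring methods. The number of rounds is arbitrary, and the rounds need not be in the domain. Matches that involve neither $X_i$ nor $X_j$ can always be put into separate rounds, so they will be omitted from our decompositions.

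\begin{axiom} \label{AxOP}
\emph{Order preservation} ($OP$) \citep[Axiom~4.4]{Csato2019b}:
Take two balanced ranking problems of the same degree in the domain of $f$. If $f_i \geq f_j$ in both, then $f_i \geq f_j$ in their sum. If, in addition, $f_i > f_j$ in one of them, then $f_i > f_j$ in their sum.
\end{axiom}

The following weakening puts no restriction on ties.

\begin{axiom} \label{AxWOP}
\emph{Weak order preservation} ($WOP$):
Take two balanced ranking problems of the same degree in the domain of $f$. If $f_i > f_j$ in both, then $f_i \geq f_j$ in their sum.
\end{axiom}

\section{Rankings forced by self-consistency} \label{Sec3}

Self-consistency may allow both a ranking and its reverse \citep[proof of Proposition~3.1]{Csato2019a}. We show that it becomes much more demanding if a long drawn round-robin is added to the tournament.

\subsection{Dense ranking problems} \label{Sec31}

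\begin{notation} \label{Not31}
A \emph{perturbation} is a symmetric integer matrix $E = [e_{ij}]$ with zero diagonal and zero row sums. For $\mathbf{y} \in \mathbb{Z}^n$ and a positive integer $b$, let
\[
P(\mathbf{y},E,b) = \left( N, \, [y_i - y_j], \, bK + E \right).
\]
For $i \neq j$, the \emph{surplus multiset} $D_{ij}$ contains $\max \{ e_{ik} - e_{jk}, 0 \}$ copies of $X_k$ for each $k \neq i,j$.
\end{notation}

The schedule $bK+E$ has degree $b(n-1)$. Symmetry and the zero row sums of $E$ give $|D_{ij}| = |D_{ji}|$. Furthermore,
\[
P(\mathbf{y},E,b) + P(\mathbf{y}',E',b') = P(\mathbf{y}+\mathbf{y}',E+E',b+b').
\]

\begin{definition} \label{Def31}
\emph{Dense ranking problem}: $P(\mathbf{y},E,b)$ is \emph{dense} if
\[
\min_{i \neq j} \, (b + e_{ij}) > \max_{i \neq j} |y_i - y_j| + \max_{i \neq j} |D_{ij}|.
\]
\end{definition}

For fixed $\mathbf{y}$ and $E$, this holds whenever $b$ is large enough. In the rest of this section, $f$ is a self-consistent method and $P(\mathbf{y},E,b)$ is a dense ranking problem in its domain.

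\begin{lemma} \label{Lemma31}
Let $i \neq j$ and $y_i \geq y_j$. Suppose that there is a bijection from $D_{ij}$ to $D_{ji}$ such that each of its pairs $(X_k,X_\ell)$ satisfies at least one of the conditions
\[
\emph{(C1)} \quad f_k \geq f_\ell; \qquad \qquad \emph{(C2)} \quad f_k \geq f_i \ \text{ and } \ f_j \geq f_\ell.
\]
Then $f_i \geq f_j$. Moreover, $f_i > f_j$ if $y_i > y_j$, or if $f_k > f_\ell$ for one of the pairs.
\end{lemma}

\begin{proof}
There is nothing to prove if $f_i > f_j$, so let $f_j \geq f_i$. As in the proofs of \citet{Csato2019a, Csato2019b}, this assumption allows the mutual matches of the two players to be compared. Form the following rounds.
\begin{enumerate}[label=\emph{\alph*})]
\item
For each $k \neq i,j$, take $\mu_k = \min \{ m_{ik}, m_{jk} \}$ rounds in which $X_i$ and $X_j$ both meet $X_k$, with results $r_{ik}/\mu_k$ and $r_{jk}/\mu_k$. These are in $[-1,1]$ by density, and $r_{ik} - r_{jk} = y_i - y_j \geq 0$. Map $X_k$ to itself.
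\item
For each pair $(X_k,X_\ell)$ satisfying (C1), take a round in which $X_i$ draws with $X_k$ and $X_j$ draws with $X_\ell$. Map $X_k$ to $X_\ell$.
\item
For each other pair $(X_k,X_\ell)$, take a round in which $X_i$ draws with $X_k$, $X_j$ draws with $X_\ell$, and $X_i$ draws with $X_j$. Map $X_k$ to $X_i$ and $X_j$ to $X_\ell$, as permitted by (C2).
\item
By density, $\nu > |r_{ij}|$ matches remain between $X_i$ and $X_j$. Make each of them a round in which $X_i$ has the result $r_{ij}/\nu \geq 0$. Map $X_j$ to $X_i$.
\end{enumerate}
These rounds account for all matches and results of $X_i$ and $X_j$, and all inequalities of Axiom~\ref{AxSC} hold. Hence $f_i \geq f_j$. If $y_i > y_j$, there is a strict inequality in \emph{d}), and if $f_k > f_\ell$ for a pair, there is one in \emph{b}). In these cases $SC$ gives $f_i > f_j$.
\end{proof}

In particular, $X_i$ and $X_j$ are tied if $y_i = y_j$ and $D_{ij}$ is empty.

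\begin{lemma} \label{Lemma32}
The ranking is flat if and only if $\mathbf{y}$ is constant. If it is not flat, $X_j$ has a maximal score and $X_i$ has a minimal score, then $y_j > y_i$.
\end{lemma}

\begin{proof}
Let $f_j$ be maximal and $f_i < f_j$ be minimal. Condition (C2) holds for every pair, so $y_i \geq y_j$ would contradict Lemma~\ref{Lemma31}. Thus $y_j > y_i$, and $\mathbf{y}$ is not constant. If the ranking is flat, then (C1) holds for every pair, and Lemma~\ref{Lemma31} excludes $y_i > y_j$ for all $i$ and $j$.
\end{proof}

\subsection{Tournaments with one exceptional player} \label{Sec32}

Let $\mathbf{y} = c \one_n$. According to Lemma~\ref{Lemma32}, player $X_n$ is alone in the last place if $c < 0$, and alone in the first place if $c > 0$. The other players have identical results, and the schedule can be used to order them.

\begin{notation} \label{Not32}
For $\mathbf{u} \in \mathbb{Z}^{n-1}$ with $\sum_i u_i = 0$, let $E(\mathbf{u})$ be the symmetric matrix with zero diagonal and
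\[
e_{ij} = u_i + u_j, \qquad e_{in} = -(n-3) u_i \qquad (i,j < n, \ i \neq j).
\]
\end{notation}

It is a perturbation because $\sum_{j < n, \, j \neq i} (u_i + u_j) = (n-3) u_i$, and it is linear in $\mathbf{u}$.

\begin{lemma} \label{Lemma33}
In $P(c \one_n, E(\mathbf{u}), b)$ with $c \neq 0$, we have $\sign (f_i - f_j) = - \sign (c) \sign (u_i - u_j)$ for all $i,j < n$.
\end{lemma}

\begin{proof}
Let $i \neq j$. If $u_i = u_j$, then $D_{ij}$ is empty and the players are tied. If $u_i > u_j$, then $D_{ij}$ consists of $u_i - u_j$ copies of each of the $n-3 \geq 1$ players other than $X_i$, $X_j$ and $X_n$, while $D_{ji}$ consists of copies of $X_n$. For $c < 0$, player $X_n$ is alone in the last place, so Lemma~\ref{Lemma31} with (C1) gives $f_i > f_j$. For $c > 0$, player $X_n$ is alone in the first place, and the same lemma with $i$ and $j$ exchanged gives $f_j > f_i$.
\end{proof}

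The winner can be fixed by a single column of the schedule.

\begin{lemma} \label{Lemma34}
If $e_{1n} < e_{2n} = \dots = e_{n-1,n}$, then $X_1$ is the sole winner of $P(-\one_n, E, b)$.
\end{lemma}

\begin{proof}
Player $X_n$ is alone in the last place. Suppose that $X_j$ has a maximal score, where $1 < j < n$. Let $X_i$ have the lowest score among $X_1, \dots, X_{n-1}$.

If $f_i < f_j$, then $e_{in} \leq e_{jn}$ shows that $X_n \notin D_{ij}$. Every pair satisfies (C2), and Lemma~\ref{Lemma31} gives $f_i \geq f_j$, a contradiction.

Hence $X_1, \dots, X_{n-1}$ are tied. Since $X_n$ is in $D_{j1}$ but not in $D_{1j}$, any bijection from $D_{1j}$ to $D_{j1}$ satisfies (C1), strictly for at least one pair. Lemma~\ref{Lemma31} gives $f_1 > f_j$, which is again a contradiction.
\end{proof}

The proofs make no use of the names of the players. Therefore, the lemmas stay valid when their roles are permuted, even if $f$ is not neutral.

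\section{The extent of rank reversal} \label{Sec4}

We begin with the smallest case of our construction.

\begin{table}[htbp]
\centering
\caption{The ranking problems of Example~\ref{Examp41}}
\label{Table41}
\small
\begin{tabular}{lccccc}
\toprule
 & $m_{14} = m_{23}$ & $m_{24} = m_{13}$ & $m_{34} = m_{12}$ & $r_{i4}$ $(i<4)$ & Forced ranking \\
\midrule
First half  & 7  & 8  & 9  & $2$  & $X_1 \succ X_2 \succ X_3 \succ X_4$ \\
Second half & 10 & 8  & 6  & $-1$ & $X_4 \succ X_1 \succ X_2 \succ X_3$ \\
Season      & 17 & 16 & 15 & $1$  & $X_3 \succ X_2 \succ X_1 \succ X_4$ \\
\bottomrule
\end{tabular}
\end{table}

\begin{example} \label{Examp41}
Four players have 24 matches each in both halves of a season, as shown in Table~\ref{Table41}. Player $X_4$ loses twice to every rival in the first half and beats every rival once in the second. All other matches are drawn. The three ranking problems are dense, and Lemmas~\ref{Lemma32} and~\ref{Lemma33} give the rankings in the table, with $\mathbf{u} = (1,0,-1)$, $(-2,0,2)$ and $(-1,0,1)$, respectively.
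\end{example}

Player $X_1$ has the hardest schedule of the three in each half: it meets $X_4$ least often when $X_4$ is weak, and most often when $X_4$ is strong. Over the season, however, $X_4$ is weak and $X_1$ meets it most often.

\subsection{The schedules of a label-free format} \label{Sec41}

A single schedule other than a round-robin generates all schedules that we need. This reflects the well-known irreducibility of the representation of the symmetric group indexed by $(n-2,2)$. We give a direct proof.

\begin{lemma} \label{Lemma41}
Let $\M$ be a label-free format containing a schedule that is not a round-robin. For any finite set $\mathcal{E}$ of perturbations, there is a positive integer $t$ and there are arbitrarily large integers $b$ such that $bK + tE \in \M$ for all $E \in \mathcal{E}$.
\end{lemma}

\begin{proof}
For a symmetric matrix $G$ with zero diagonal and equal row sums, and for distinct $i,j,k,\ell$, let $\Delta_{ijk\ell}(G) = g_{ik} - g_{jk} - g_{i\ell} + g_{j\ell}$. If all these numbers vanish, then $G$ is a multiple of $K$. Indeed, $g_{ik} - g_{jk}$ is then independent of $k \neq i,j$, and its sum over such $k$ is zero. So every column is constant off the diagonal, and the constants agree by symmetry.

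Take $M \in \M$ that is not a round-robin, and indices with $\Delta_{ijk\ell}(M) \neq 0$. Write $\sigma M$ for the schedule relabelled by a permutation $\sigma$. For the transpositions $\tau = (i \, j)$ and $\tau' = (k \, \ell)$,
\[
M - \tau M - \tau' M + \tau \tau' M = \Delta_{ijk\ell}(M) \, C,
\]
where the perturbation $C$ equals $1$ at the pairs $\{ i,k \}$ and $\{ j,\ell \}$, equals $-1$ at $\{ j,k \}$ and $\{ i,\ell \}$, and is zero elsewhere. The entrywise inner product of $G$ and $C$ is $2 \Delta_{ijk\ell}(G)$. Consequently, a perturbation orthogonal to all relabellings of $C$ is a multiple of $K$, and thus zero. Every perturbation is therefore a rational linear combination of the relabellings of $C$, and hence of those of $M$.

Write $E = \sum_\sigma \alpha_\sigma(E) \, \sigma M$ for $E \in \mathcal{E}$, and choose $t > 0$ such that all $t \alpha_\sigma(E)$ are integers. We have $\sum_\sigma \sigma M = \kappa K$ for a positive integer $\kappa$. For every large integer $h$,
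\[
h \kappa K + tE = \sum_\sigma \left( h + t \alpha_\sigma(E) \right) \sigma M
\]
has positive integer coefficients on the right, so it belongs to $\M$.
\end{proof}

\subsection{The main impossibility result} \label{Sec42}

\begin{theorem} \label{Theo41}
Let $n \geq 4$, and let $\M$ be a label-free format containing a schedule that is not a round-robin, for example, the set of all balanced schedules.
\begin{enumerate}[label=\emph{(\alph*)}]
\item
For every weak order $\succeq$ on $\{ X_1, \dots, X_{n-1} \}$, there are two ranking problems of the same degree in $\mathcal{R}(\M)$ such that every self-consistent scoring method gives $f_1 > f_2 > \dots > f_{n-1}$ in both, and ranks these players according to $\succeq$ in their sum. In particular, their order can be completely reversed.
\item
For every self-consistent scoring method on $\mathcal{R}(\M)$, there are two ranking problems of the same degree in $\mathcal{R}(\M)$ with the same sole winner, who is ranked strictly below at least $n-3$ players in their sum. If $n \geq 5$, the two problems can be chosen independently of the method.
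\end{enumerate}
\end{theorem}

\begin{proof}
Each construction starts from two perturbations. We take $t$ and $b$ from Lemma~\ref{Lemma41}, with $b$ so large that all ranking problems considered, including the sums, are dense. This choice does not depend on the scoring method.

\begin{enumerate}[label=\emph{\Roman*}.]
\item
\emph{Statement (a).}
Choose $\mathbf{v} \in \mathbb{Z}^{n-1}$ with zero sum such that $v_i \geq v_j$ if and only if $X_i \succeq X_j$. Let $w_i = g(n - 2i)$ for $i < n$, where the positive integer $g$ is so large that $\mathbf{w} + \mathbf{v}$ is strictly decreasing. The vector $\mathbf{w}$ is also strictly decreasing and has zero sum. Consider
\[
P \left( -2 \one_n, \, tE(\mathbf{w}+\mathbf{v}), \, b \right) + P \left( \one_n, \, tE(-\mathbf{w}), \, b \right) = P \left( -\one_n, \, tE(\mathbf{v}), \, 2b \right).
\]
By Lemma~\ref{Lemma33}, the first $n-1$ players are ranked according to $\mathbf{w}+\mathbf{v}$ in the first problem, according to $\mathbf{w}$ in the second, and according to $\mathbf{v}$ in the sum.

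\item
\emph{Statement (b) for $n \geq 5$.}
Let $Y = \{ X_2, \dots, X_{n-2} \}$ and $q = |Y| = n-3 \geq 2$. For distinct $X_k, X_\ell \in Y$, put
\begin{align*}
e_{1k} &= 2-q, & e_{1,n-1} &= q(2q-1), & e_{1n} &= -q(q+1), \\
e_{k\ell} &= 2, & e_{k,n-1} &= -2q, & e_{kn} &= e_{n-1,n} = q.
\end{align*}
This defines a perturbation $E$, as the row sums of $X_1$, $X_k$, $X_{n-1}$ and $X_n$ are
\begin{align*}
q(2-q) + q(2q-1) - q(q+1) &= 0, & (2-q) + 2(q-1) - 2q + q &= 0, \\
q(2q-1) - 2q^2 + q &= 0, & -q(q+1) + q^2 + q &= 0.
\end{align*}
Let $E'$ be obtained from $E$ by exchanging $X_{n-1}$ and $X_n$. By Lemma~\ref{Lemma34}, $X_1$ is the sole winner of both $P(-\one_n, tE, b)$ and $P(-\one_{n-1}, tE', b)$.

Their sum is $P(-\one_B, tE'', 2b)$, where $B = \{ X_{n-1}, X_n \}$ and $E'' = E + E'$. Here $D_{n-1,n}$ is empty, so the two players of $B$ are tied. By Lemma~\ref{Lemma32}, only they can have a minimal score, hence both are strictly below all others. For distinct $X_k, X_\ell \in Y$ and for $X_z \in B$,
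\[
e''_{k\ell} - e''_{1\ell} = 2q > 0 \qquad \text{and} \qquad e''_{1z} - e''_{kz} = q(q-1) > 0.
\]
Thus $D_{k1}$ is nonempty and contains only players of $Y$, while $D_{1k}$ contains only players of $B$. Lemma~\ref{Lemma31} gives $f_k > f_1$ for all $n-3$ players $X_k \in Y$.

\item
\emph{Statement (b) for $n = 4$.}
Let $E = E(1,-1,0)$, that is, $e_{13} = e_{24} = 1$, $e_{14} = e_{23} = -1$ and $e_{12} = e_{34} = 0$. We use the perturbations $2E$ and $-E$. Exchanging $X_3$ and $X_4$ turns $E$ into $-E$. By Lemmas~\ref{Lemma32} and~\ref{Lemma33},
\begin{enumerate}[label=\emph{\alph*})]
\item $X_1$ is the sole winner of $P(-2\one_4, 2tE, b)$ and of $P(-\one_3, -tE, b)$;
\item $X_2$ is the sole winner of $P(-2\one_4, -tE, b)$ and of $P(-\one_3, 2tE, b)$.
\end{enumerate}
Both pairs have the sum $P((0,0,-1,-2), tE, 2b)$. In this problem, $D_{34}$, $D_{43}$, $D_{12}$ and $D_{21}$ consist of $2t$ copies of $X_1$, $X_2$, $X_3$ and $X_4$, respectively. If $f_1 = f_2$, then Lemma~\ref{Lemma31} gives $f_3 > f_4$ because $y_3 > y_4$, and a second application gives $f_1 > f_2$, a contradiction. So one of $X_1$ and $X_2$ is strictly below the other, and the corresponding pair of problems is as required. \qedhere
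\end{enumerate}
\end{proof}

All results in the proof are integers, so the tournaments can be played with ordinary wins, draws and losses.

\begin{corollary} \label{Col41}
The following statements are equivalent for a label-free format $\M$:
\begin{enumerate}[label=\emph{(\roman*)}]
\item some scoring method on $\mathcal{R}(\M)$ satisfies $SC$ and $OP$;
\item some scoring method on $\mathcal{R}(\M)$ satisfies $SC$ and $WOP$;
\item all schedules in $\M$ are round-robins.
\end{enumerate}
\end{corollary}

\begin{proof}
$OP$ implies $WOP$, and (ii) implies (iii) by Theorem~\ref{Theo41}. Finally, the row sum is additive, and it is self-consistent on round-robins \citep[Proposition~4.3]{Csato2019a}. The last implication also follows from Proposition~\ref{Prop51} below.
\end{proof}

For the format of all balanced schedules, the failure of (i) yields Theorem~4.1 of \citet{Csato2019b}.

\subsection{The sharpness of the result} \label{Sec43}

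\begin{proposition} \label{Prop41}
There is a self-consistent scoring method on the set of all ranking problems such that the sole winner of two balanced ranking problems is always ranked strictly above at least two players in their sum.
\end{proposition}

\begin{proof}
Rank the players lexicographically by the sequences $\left( s_i, (M\mathbf{s})_i, (M^2 \mathbf{s})_i, \dots \right)$, which is an iterated form of the Buchholz tie-breaking rule. For a given ranking problem and a small enough $\varepsilon > 0$, the series $\mathbf{x} = \sum_{p \geq 0} \varepsilon^p M^p \mathbf{s}$ converges and induces this ranking. Take $\mathbf{x}$ as the score vector. It satisfies $\mathbf{x} = \mathbf{s} + \varepsilon M \mathbf{x}$, an implicit form of the kind studied by \citet{ChebotarevShamis1998}. Adding up the inequalities of Axiom~\ref{AxSC} gives $s_i \geq s_j$ and $(M\mathbf{x})_i \geq (M\mathbf{x})_j$, and one of these is strict if one of the former is. Hence the method is self-consistent.

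Let $X_1$ be the sole winner of the balanced problems $(N,R,M)$ and $(N,R',M')$. Then $s_1$ and $s_1'$ are maximal row sums. They are positive, since zero row sums would give a flat ranking. In the sum, $X_1$ is strictly above every $X_k$ with $s_k + s_k' < s_1 + s_1'$, and there is at least one such player. Suppose that there is only one, say $X_n$. Then
\[
\mathbf{s} = c (\one - n \one_n) \quad \text{and} \quad \mathbf{s}' = c' (\one - n \one_n) \qquad \text{with } c, c' > 0.
\]
If $M$ has degree $d$, then $(M\mathbf{s})_k = c(d - n m_{kn})$. As $X_1$ is the winner, $m_{1n} \leq m_{kn}$ for all $k < n$, and similarly $m_{1n}' \leq m_{kn}'$.

If $m_{kn} = \mu$ for all $k < n$, then $d = (n-1)\mu$ and $M\mathbf{s} = -\mu \mathbf{s}$, so $X_1, \dots, X_{n-1}$ would be tied in $(N,R,M)$. Therefore, $m_{1n} + m_{1n}' < m_{kn} + m_{kn}'$ for some $k < n$. In the sum, the second terms of the sequences put $X_1$ strictly above this $X_k$, in addition to $X_n$.
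\end{proof}

For this method, at most $n-3$ players can overtake the winner of both halves, and a strict order of all $n$ players is never completely reversed. Thus neither $n-1$ nor $n-3$ can be increased in Theorem~\ref{Theo41}.

\section{The case of general formats} \label{Sec5}

A league with fixed divisions or rivalries is not label-free. Such formats may escape the impossibility without being round-robins.

\subsection{A possibility result} \label{Sec51}

Two further properties are needed.

\begin{axiom} \label{AxSYM}
\emph{Symmetry} ($SYM$) \citep{GonzalezDiaz2014}: The ranking of $(N,O,M)$ is flat for every $M \in \M$.
\end{axiom}

\begin{axiom} \label{AxCON}
\emph{Continuity} ($CON$): The function $R \mapsto f(N,R,M)$ is continuous for every $M \in \M$.
\end{axiom}

\begin{definition} \label{Def51}
\emph{Concordance}: For $S \subseteq N$, let $\omega_{ij}^M(S) = \sum_{X_k \in S} (m_{ik} - m_{jk})$. Two balanced schedules $M$ and $M'$ are \emph{concordant} if
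\[
\sign \omega_{ij}^M(S) = \sign \omega_{ij}^{M'}(S) \qquad \text{for all $i \neq j$ and $S \subseteq N \setminus \{ X_i, X_j \}$.}
\]
\end{definition}

Concordance divides the balanced schedules into finitely many classes, and each class is a format. The round-robins form one of them.

\begin{example} \label{Examp51}
For $n=4$, a balanced schedule is determined by $(m_{12}, m_{13}, m_{14})$. Two schedules are concordant exactly if these three numbers are in the same weak order, so there are 13 classes. The two halves in the proof of \citet[Theorem~4.1]{Csato2019b} correspond to $(1,0,1)$ and $(0,1,1)$, which are not concordant.
\end{example}

\begin{proposition} \label{Prop51}
If the schedules of a format $\M$ are pairwise concordant, then some scoring method on $\mathcal{R}(\M)$ satisfies $SC$, $OP$, $SYM$ and $CON$.
\end{proposition}

\begin{proof}
Fix $M_0 \in \M$ with degree $d_0$, and let
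\[
f(N,R,M) = \left[ (d_0 + 1) I - M_0 \right]^{-1} R \one.
\]
The inverse exists by diagonal dominance. Up to a positive factor, this is a generalized row sum \citep{Chebotarev1994}, computed with the reference schedule $M_0$ instead of the actual one. It is linear in $R$ and independent of $M$, so it satisfies $OP$, $SYM$ and $CON$.

Let $\mathbf{x} = f(N,R,M)$ have the distinct values $\theta_0 < \dots < \theta_L$. For $1 \leq p \leq L$, put $\delta_p = \theta_p - \theta_{p-1}$ and $U_p = \{ X_k : x_k \geq \theta_p \}$. Then $\mathbf{x} = \theta_0 \one + \sum_p \delta_p \one_{U_p}$. Since $M_0$ is balanced,
\begin{equation} \label{eq1}
(d_0 + 1)(x_i - x_j) = s_i - s_j + \sum_{p=1}^L \delta_p \, \omega_{ij}^{M_0}(U_p).
\end{equation}
Suppose that the inequalities of Axiom~\ref{AxSC} hold for $X_i$ and $X_j$. They imply
\begin{equation} \label{eq2}
s_i \geq s_j \qquad \text{and} \qquad \omega_{ij}^M(U_p) \geq 0 \quad \text{for all } p,
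\end{equation}
with a strict inequality in \eqref{eq2} if one of them is strict. It suffices to show that $x_i \leq x_j$ forces $x_i = x_j$ and equality throughout \eqref{eq2}.

Let $x_i \leq x_j$. The sets $U_p$ containing $X_j$ but not $X_i$ have weights $\delta_p$ that add up to $x_j - x_i$, and $\omega_{ij}^{M_0}(U_p) \geq -d_0$ for them. Let $J$ be the set of the other indices. For $p \in J$, the set $U_p$ contains both players or neither, and removing both from a set does not change $\omega_{ij}$. By concordance, $\omega_{ij}^{M_0}(U_p)$ and $\omega_{ij}^M(U_p)$ have the same sign. Now \eqref{eq1} gives
\[
0 \geq x_i - x_j \geq s_i - s_j + \sum_{p \in J} \delta_p \, \omega_{ij}^{M_0}(U_p) \geq 0.
\]
Hence $x_i = x_j$, every index is in $J$, and equality holds throughout \eqref{eq2}.
\end{proof}

\subsection{The limits of possibility} \label{Sec52}

The class of round-robins cannot be enlarged, even if symmetry and continuity are not required.

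\begin{proposition} \label{Prop52}
If a format $\M$ contains a round-robin and a schedule that is not a round-robin, then no scoring method on $\mathcal{R}(\M)$ satisfies $SC$ and $OP$.
\end{proposition}

\begin{proof}
After taking multiples, the two schedules have the same degree, so they are $\kappa K$ and $\kappa K + E$ for a perturbation $E \neq O$. As the columns of $E$ have zero sum, there are distinct $i,j,z$ with $e_{iz} < e_{jz}$. For a large multiple $b$ of $\kappa$, all three problems in
\[
P(\mathbf{0},E,b) + P(-\one_z,O,b) = P(-\one_z,E,2b)
\]
are dense and belong to $\mathcal{R}(\M)$. By Lemmas~\ref{Lemma31} and~\ref{Lemma32}, the first has a flat ranking, while in the second $X_z$ is alone in the last place and the others are tied. $OP$ transfers the latter ranking to the sum. There $X_z$ is in $D_{ji}$ but not in $D_{ij}$, so Lemma~\ref{Lemma31} gives $f_i > f_j$, a contradiction.
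\end{proof}

For the other classes, we have a converse of Proposition~\ref{Prop51}. The \emph{graph} of a schedule joins $X_i$ and $X_j$ if $m_{ij} > 0$. The schedule is \emph{$3$-connected} if its graph stays connected whenever at most two players are deleted. We will use the elementary fact that every vector with zero sum is the vector of row sums of a skew-symmetric matrix supported on a given connected graph. It follows by removing the leaves of a spanning tree one by one.

\begin{theorem} \label{Theo51}
Let $\M$ be a format of $3$-connected schedules. A scoring method on $\mathcal{R}(\M)$ satisfying $SC$, $OP$, $SYM$ and $CON$ exists if and only if the schedules of $\M$ are pairwise concordant.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{Prop51}. Let $f$ satisfy the four axioms and let $M, M' \in \M$. Taking multiples does not affect concordance, so we may assume that $M$ and $M'$ have the same degree and that their positive entries are at least $n$. Let $M^* = M + M'$, and let $V$ be the vector space of real skew-symmetric matrices supported on the graph of $M^*$. Call $R \in V$ \emph{small} if $\sum_{k,\ell} |r_{k\ell}| \leq 1$. Note that, by $OP$ and $SYM$, the ranking of a problem does not change if we add to it either itself or a problem of the same degree with zero results.

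\begin{enumerate}[label=\emph{\Roman*}.]
\item
\emph{Ties are linear conditions.}
This step follows the convexity arguments of voting theory \citep{Young1975}; its inversion part is Remark~4.1 of \citet{Csato2019b}.

For small $R$, let $\succeq_R$ be the ranking of $(N,R,M^*)$. If $R$ and $R'$ are small, then $(N,R,M^*) + (N,R',M^*)$ is twice $(N,(R+R')/2,M^*)$, so its ranking is $\succeq_{(R+R')/2}$. The choice $R' = O$ shows that $\succeq_{R/2}$ equals $\succeq_R$. We can therefore define $\succeq_R$ for every $R \in V$ by halving $R$ until it is small. By $OP$,
\begin{equation} \label{eq3}
X_k \succeq_R X_\ell \ \text{ and } \ X_k \succeq_{R'} X_\ell \quad \Longrightarrow \quad X_k \succeq_{R+R'} X_\ell,
\end{equation}
and the conclusion is strict if one of the premises is. As $\succeq_O$ is flat, $\succeq_{-R}$ is the reverse of $\succeq_R$.

Let $H_{k\ell}$ be the set of those $R \in V$ for which $X_k$ and $X_\ell$ are tied. It is closed under addition, negation and halving, and it is topologically closed by $CON$. Hence it is a linear subspace. Its codimension is at most one. Otherwise a plane would meet it only in $O$, and on a small circle around $O$ in this plane, the continuous function $f_k - f_\ell$ would have opposite signs at antipodal points without having a zero.

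\item
\emph{The ranking depends only on the row sums.}
The subspace $H = \bigcap_{k<n} H_{kn}$ of matrices with a flat ranking has codimension at most $n-1$. We claim that $R \one = \mathbf{0}$ for all $R \in H$. If not, there is a small $R \in H$ with $s_i > s_j$ for some $i,j$. By $3$-connectedness, $X_i$ has an opponent $X_a \neq X_j$ and $X_j$ has an opponent $X_c \neq X_i$. Decompose $(N,R,M^*)$ as follows.
\begin{enumerate}[label=\emph{\alph*})]
\item
For each opponent $X_k$ of $X_i$ with $k \neq j,a$, take a round in which $X_i$ meets $X_k$ and $X_j$ meets $X_c$, both with the result $r_{ik}$.
\item
For each opponent $X_\ell$ of $X_j$ with $\ell \neq i,c$, take a round in which $X_i$ meets $X_a$ and $X_j$ meets $X_\ell$, both with the result $r_{j\ell}$.
\item
If $m_{ij}^* > 0$, take a round in which $X_i$ has the results $r_{ij}$ against $X_j$ and $-r_{ij}$ against $X_a$, while $X_j$ has the result $r_{ij}$ against $X_c$. Map $X_j$ to $X_c$ and $X_a$ to $X_i$.
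\item
Take a round in which $X_i$ meets $X_a$ and $X_j$ meets $X_c$, with the results
\[
\rho = r_{ia} + r_{ij} - \sum_{\ell \neq i,c} r_{j\ell} \qquad \text{and} \qquad \rho' = r_{jc} - r_{ij} - \sum_{k \neq j,a} r_{ik}.
\]
Both are in $[-1,1]$, and $\rho - \rho' = s_i - s_j > 0$.
\end{enumerate}
No pair of players is used more than $n$ times, and the results of $X_i$ and $X_j$ add up to those in $R$. Let their remaining matches be draws. Each mutual match forms its own round. The other matches can be paired into rounds, since the two players have equally many left. All scores are equal, so $SC$ gives $f_i > f_j$, a contradiction.

The kernel of $R \mapsto R\one$ has codimension $n-1$ in $V$ by connectedness. It contains $H$, so it equals $H$. According to \eqref{eq3}, $\succeq_R$ depends only on $R\one$.

\item
\emph{The schedules are concordant.}
Fix $i \neq j$ and a nonempty $S \subseteq N \setminus \{ X_i, X_j \}$. Requiring ties within $S$ and within $N \setminus S$ means intersecting $n-2$ of the subspaces $H_{k\ell}$. The intersection has codimension at most $n-2$, so it contains some $R \notin H$. After replacing $R$ by $-R$ if necessary, $\succeq_R$ has exactly two levels, with $S$ at the top. Let $\mathbf{s} = R\one$. We show that
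\begin{equation} \label{eq4}
\sign \omega_{ij}^M(S) = \sign (s_j - s_i).
\end{equation}
If \eqref{eq4} fails, then, possibly after exchanging $i$ and $j$, we have $\omega_{ij}^M(S) \geq 0$ and $s_i \geq s_j$, with at least one strict inequality.

Apart from their mutual matches, $X_i$ and $X_j$ have the same positive number of matches in $M$. Pair these so that each match of $X_j$ against $S$ is paired with a match of $X_i$ against $S$. Select one pair, in which $X_i$ meets $X_k$ and $X_j$ meets $X_\ell$. Put $\tilde{r}_{ik} = s_i$ and $\tilde{r}_{j\ell} = s_j$, and let the other entries of rows $i$ and $j$ be zero. The graph of $M$ is connected on $N \setminus \{ X_i, X_j \}$, so these rows can be completed to a skew-symmetric matrix $\tilde{R}$ supported on the graph of $M$ with $\tilde{R}\one = \mathbf{s}$. By halving $R$ and $\tilde{R}$ repeatedly, we may assume that $\tilde{R}$ is small.

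Adding $(N,O,M')$ to $(N,\tilde{R},M)$ does not change its ranking, which is therefore $\succeq_{\tilde{R}}$. By step~\emph{II}, this is $\succeq_R$. In particular, $X_i$ and $X_j$ are tied in $(N,\tilde{R},M)$. Now make each pair of matches a round, with the results $s_i$ and $s_j$ for the selected pair and draws otherwise, and make each mutual match a drawn round. All inequalities of Axiom~\ref{AxSC} hold. One of them is strict, since $s_i > s_j$ or $\omega_{ij}^M(S) > 0$. Hence $f_i > f_j$, a contradiction.

This proves \eqref{eq4}. The same argument applies to $M'$ with the same $R$, so $\omega_{ij}^M(S)$ and $\omega_{ij}^{M'}(S)$ have the same sign. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusions} \label{Sec6}

The conflict between self-consistency and order preservation goes far beyond the treatment of ties. With $n \geq 4$ players, self-consistency alone can force the complete reversal of $n-1$ players, and it can put $n-3$ players ahead of the winner of both halves (Theorem~\ref{Theo41}). These are the exact limits (Proposition~\ref{Prop41}). The link to Simpson's paradox, noted by \citet{Csato2019b}, thus holds in the strict sense for every self-consistent method.

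For an organizer, the remedy lies in the schedule. Among label-free formats, only round-robins allow a self-consistent ranking without strict reversals (Corollary~\ref{Col41}). If the players have fixed roles, it is enough to use concordant schedules (Proposition~\ref{Prop51}), and this is also necessary for symmetric and continuous methods on $3$-connected schedules (Theorem~\ref{Theo51}).

Two questions remain open. Our constructions rely on repeated matches, and we do not know how large a reversal is unavoidable if each pair meets at most once in each half. Nor have we characterized the formats without a round-robin on which the two axioms are compatible when symmetry, continuity or $3$-connectedness is dropped.

\end{document}
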